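# Short Proofs of the Error Bounds for Kernelized Normalizing Constant Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Scarlett (2024) gave lower and upper bounds for estimating $\int e^{-\lambda f(x)}dx$ from $T$ possibly noisy queries to a function $f$ in a Matérn reproducing kernel Hilbert space (RKHS). We give short, self-contained proofs of their four theorems, for the same algorithm, with weaker hypotheses and fewer logarithmic factors. The only kernel-specific result we import is the Sobolev description of the Matérn RKHS. No confidence bands, information gain bounds or greedy approximation theorems are needed. One boundary case of their noisy upper bound is false as stated. We disprove it, and recover the claimed rate by a small change to the algorithm.

## 1 Introduction

The normalizing constant $Z=\int_D e^{-\lambda f(x)}dx$ appears as the evidence in Bayesian statistics and as the partition function in statistical mechanics. Estimating it resembles Bayesian quadrature (BQ) for small $\lambda$, and Bayesian optimization for large $\lambda$. Cai and Scarlett (2024), henceforth CS, quantified this transition for Matérn functions. Their main result consists of noiseless and noisy lower bounds, together with noiseless and noisy upper bounds for a two-batch Gaussian process (GP) algorithm.

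We reprove these bounds using three observations.

- **The two terms of the lower bound can be treated separately.** As in classical quadrature, one comes from bumps that are never queried, and the other from two constant functions.
- **Each maximum variance query removes a definite amount of integrated variance.** The posterior covariance with the query point is smooth, so its peak cannot be narrow. Telescoping gives the noiseless and noisy rates at once.
- **The noise in the GP estimate need only be controlled pointwise.** The mean squared relative error is an average of hyperbolic cosines of Gaussian variables, so we can take expectations inside the integral.

| Step | Argument in CS | Argument here |
|---|---|---|
| Lower bounds | Imported bump norm and posterior variance lemmas; central limit theorem; case analysis | Largest binomial probability; two-point test |
| GP error, noiseless | Imported interpolation rate | Lemma 2 |
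| GP error, noisy | Imported confidence band and information gain bound | Lemma 2 again |
| Error in $Z$ | Hoeffding's lemma under a uniform error bound | Gaussian moment generating function |

*Table 1: Ingredients of the two proofs.*

## 2 Related Work

**Quadrature lower bounds.** Random bumps go back to Bakhvalov (1959); see Kunsch and Rudolf (2019) for bounds in probability. Plaskota (1996) obtained the noise term for integration from constant functions. Cai, Lam and Scarlett (2023) describe this route, and also develop a unified alternative, which CS adapt. Our lower bounds transfer the older route to the relative error in $Z$. We claim no novelty for either construction.

**Maximum variance sampling.** The noiseless rate in Lemma 2 is due to Santin and Haasdonk (2017). They use the Kolmogorov width theorem of DeVore, Petrova and Wojtaszczyk (2013), whose proof also compares steps $n$ and $2n$. The noisy rate is known up to logarithms through information gain (Vakili et al. 2021; Vakili, Khezeli and Picheny 2021), a method that Iwazaki and Takeno (2025) extend to vanishing noise. Integrated variance is a familiar potential for *randomly* pivoted Cholesky (Chen et al. 2022). We are not aware of its earlier use with an interpolation inequality to analyze the greedy rule.

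**Surrogates and importance sampling.** Holzmüller and Bach (2025) study surrogate-based estimation of $Z$ for noiseless $C^m$ functions. Lie, Sullivan and Teckentrup (2018) control random log-likelihood surrogates through moments, in the spirit of Appendix B.2. Our repair of the boundary case borrows a rule from pseudo-marginal methods: average until the noise in the exponent has variance about one (Pitt et al. 2012).

## 3 Problem Setup

Let $D=[0,1]^d$, and let $k$ be the Matérn kernel with smoothness $\nu>0$ and length-scale $l$. It is continuous and strictly positive definite, with $k(x,x)=1$. Write $\mathcal H$ for its RKHS on $D$, and $\mathcal H(B)$ for the ball of radius $B$.

Put $s=\nu+d/2$. We use the standard fact (Wendland 2005, Ch. 10; Bull 2011, Lemmas 1–3) that $\mathcal H$ consists of the restrictions to $D$ of functions $G\in H^s(\mathbb R^d)$, with

$$
\|g\|_{\mathcal H}^2\asymp\inf_{G|_D=g}\int_{\mathbb R^d}(1+|\omega|^2)^s\,|\mathcal FG(\omega)|^2\,d\omega, \tag{1}
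$$

where $\mathcal F$ is the Fourier transform.

An algorithm, possibly adaptive and randomized, chooses $x_1,\dots,x_T\in D$ and observes $y_t=f(x_t)+z_t$. The $z_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma=0$ is the noiseless setting. The output $\hat Z$ is judged by

$$
\epsilon=\Big|\frac{\hat Z}{Z}-1\Big|,\qquad Z=\int_De^{-\lambda f(x)}dx .
$$

As in the proofs of CS, $f$ is fixed before any randomness is drawn, so the worst case over $f\in\mathcal H(B)$ is taken outside the probability.

The parameters $\lambda>0$ and $\sigma\ge0$ may vary with $T$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $(B,\nu,d,l)$ and the fixed parameter $\xi$ of Section 5. Constants in $O(\cdot)$ may also depend on the confidence parameters and on the constants in the hypotheses.

## 4 Lower Bounds

Both theorems in this section are proved in Appendix A.

**Theorem 1 (Noiseless Lower Bound).** *Let $T\ge4$ and $\sigma=0$. For every algorithm there is an $f\in\mathcal H(B)$ such that, with probability at least $1/4$,*

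$$
\epsilon\gtrsim\min\{\lambda T^{-\nu/d-1},\,T^{-1/2}\}.
$$

**Theorem 2 (Noisy Lower Bound).** *Let $T\ge4$ and $\sigma>0$. For every algorithm there is an $f\in\mathcal H(B)$ such that, with probability at least $1/4$,*

$$
\epsilon\gtrsim\min\{\lambda T^{-\nu/d-1},\,T^{-1/2}\}+\min\{\lambda\sigma T^{-1/2},\,\lambda,\,1\}.
$$

Theorems 1 and 2 of CS assert that $\epsilon=\Omega(\lambda T^{-\nu/d-1}+\lambda\sigma T^{-1/2})$, with $\sigma=0$ or $\sigma=\Theta(T^a)$, in the following regimes:

- $\lambda=\Theta(T^c)$ with $c\le\frac\nu d+\frac12$. In the noisy case they also require $a\le\frac12$ and $c\le(\frac12-a)\frac{2\nu+d}{2\nu+2d}$.
- $\lambda=\Theta(\log T)$. In the noisy case they also require $a<\frac12$.

In each regime, $\lambda=O(T^{\nu/d+1/2})$, $\sigma=O(\sqrt T)$ and $\lambda\sigma=O(\sqrt T)$. Each minimum above therefore has the order of its first entry, and their statements follow. Their assumption $\nu+d/2\ge1$ is not needed.

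## 5 Upper Bounds

Fix $\xi\ge0$. With $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$, the GP posterior is given by

$$
\begin{aligned}
w_t(x)&=(\mathbf K_t+\xi I)^{-1}\mathbf k_t(x), & \mu_t(x)&=w_t(x)^\top\mathbf y_t,\\
\Sigma_t(x',x)&=k(x',x)-\mathbf k_t(x')^\top w_t(x), & \sigma_t^2(x)&=\Sigma_t(x,x).
\end{aligned}
$$

**Algorithm 1 (CS).** Let $T=2n$.

1. For $t=1,\dots,n$, query $x_t\in\arg\max_{x\in D}\sigma_{t-1}(x)$, breaking ties by any fixed rule.
2. Set $\hat Z_1=\int_De^{-\lambda\mu_n(x)}dx$ and $\rho=e^{-\lambda\mu_n}/\hat Z_1$.
3. Query $x_{n+1},\dots,x_{2n}$, drawn independently from the density $\rho$.
4. Output $\displaystyle\hat Z=\frac{\hat Z_1}{n}\sum_{t=n+1}^{2n}e^{\lambda\mu_n(x_t)-\lambda y_t-\lambda^2\sigma^2/2}$.

Define

$$
\beta=\frac\nu d\quad\text{if }\xi=0,\qquad\qquad\beta=\frac{\nu}{2\nu+d}\quad\text{if }\xi>0.
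$$

The following results are proved in Appendix B. They hold as $T\to\infty$, uniformly over $f\in\mathcal H(B)$, for any fixed $\delta\in(0,1)$ and $\alpha>0$.

**Theorem 3 (Noiseless Upper Bound).** *Let $\sigma=\xi=0$ and $\lambda=O(T^{\nu/d})$. With probability at least $1-\delta$, Algorithm 1 has $\epsilon=O(\lambda T^{-\nu/d-1/2})$.*

This contains both cases of Theorem 3 of CS, namely $\lambda=\Theta(T^c)$ with $c\le\nu/d$, and $\lambda=\Theta(\log T)$.

**Theorem 4 (Noisy Upper Bound).** *Let $\xi>0$.*

*(i) If $\lambda(T^{-\beta}+\sigma)=O(1)$, then with probability at least $1-\delta$, Algorithm 1 has*
$$
\epsilon=O\big(\lambda T^{-\beta-1/2}+\lambda\sigma T^{-1/2}\big).
$$

*(ii) If $\lambda T^{-\beta}(1+\sigma\sqrt{\log T})=O(1)$, then with probability at least $1-T^{-\alpha}$, the intermediate estimate $\hat Z_1$ has*
$$
\epsilon=O\big(\lambda T^{-\beta}+\lambda\sigma T^{-\beta}\sqrt{\log T}\big).
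$$

Theorem 4 of CS states these bounds with an extra factor $(\log T)^\beta$ on every term involving $\beta$. With $\sigma=\Theta(T^a)$, its regimes are covered as follows:

- Part (i) applies to $\lambda=\Theta(T^c)$ with $a+c\le0$ and $c<\beta$, and to $\lambda=\Theta(\log T)$ with $a<0$.
- Part (ii) applies to $\lambda=\Theta(T^c)$ with $a+c<\beta$ and $c<\beta$, and to $\lambda=\Theta(\log T)$ with $a<\beta$.

One case remains: CS also claim the first bound for $\lambda=\Theta(\log T)$ and $a=0$. That claim fails for Algorithm 1, although the rate is attainable.

**Proposition 5 (Boundary Case).** *Let $\xi>0$, $\sigma=\Theta(1)$ and $\lambda=\Theta(\log T)$.*

*(i) For every $f\in\mathcal H(B)$, Algorithm 1 has $\epsilon\to1$ in probability.*

*(ii) Let $J=\lceil\lambda^2\sigma^2\rceil$. Modify the second batch to draw $\lfloor n/J\rfloor$ points and query each $J$ times. Apply step 4 to these $\lfloor n/J\rfloor$ averaged observations, whose noise variance is $\sigma^2/J$. Then $\epsilon=O(\lambda\sigma T^{-1/2})$ with probability at least $1-\delta$.*

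## 6 Conclusion

The lower bounds of CS follow from two classical tests. Their upper bounds follow from one telescoping argument and Gaussian moment computations. We have not addressed the factor $\sqrt T$ between Theorems 1 and 3.

# Appendix

## A Proofs of Lower Bounds

### A.1 Function Class Construction

Split $D$ into $M=m^d$ equal cubes, where $m=\lceil(2T)^{1/d}\rceil$, so that $2T\le M\lesssim T$. Fix a nonnegative $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=1$. For bits $S_j\in\{0,1\}$, let

$$
f_S(x)=-\eta\sum_{j\in\{0,\dots,m-1\}^d}S_j\,\psi(mx-j).
$$

With $q=\lceil s/2\rceil$, we have $(1+|\omega|^2)^s\le m^{2s}(1+|\omega|^2/m^2)^{2q}$. By (1), Plancherel's theorem and the disjointness of the supports,

$$
\|f_S\|_{\mathcal H}\lesssim m^s\|(1-m^{-2}\Delta)^qf_S\|_{L^2}\le m^s\eta\,\|(1-\Delta)^q\psi\|_{L^2}.
$$

We can therefore choose $\eta\asymp m^{-s}\asymp T^{-\nu/d-1/2}$ so that every $f_S$ lies in $\mathcal H(B)$. Integrating cube by cube gives

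$$
Z=1+\frac\kappa M\sum_jS_j\le1+\kappa,\qquad\kappa:=\int_D(e^{\lambda\eta\psi}-1)\ge\lambda\eta. \tag{2}
$$

### A.2 Noiseless Lower Bound (Proof of Theorem 1)

This argument is valid for every $\sigma\ge0$. Let the $S_j$ be independent fair bits, and condition on the noise and on the algorithm's internal randomness. At each query, reveal the bit of the cube containing the query point.

Each query point is determined by the bits revealed before it. Hence, given all revealed bits, $\hat Z$ is fixed and the remaining $U\ge M-T\ge T$ bits are still independent and fair.

Their sum takes any one value with probability at most $2^{-U}\binom{U}{\lfloor U/2\rfloor}\le U^{-1/2}$. It therefore lies in any given interval of length $\sqrt U/4$ with probability at most $\frac14+U^{-1/2}\le\frac34$. By (2), with probability at least $\frac14$ we have $|\hat Z-Z|\ge\kappa\sqrt U/(8M)$, and then

$$
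\epsilon\ge\frac{\kappa}{1+\kappa}\cdot\frac{\sqrt T}{8M}\gtrsim\min\{\lambda\eta,1\}\,T^{-1/2}.
$$

This probability bound holds on average over $S$, so it holds for some fixed $S$. ∎

### A.3 Noisy Lower Bound (Proof of Theorem 2)

It suffices to obtain each of the two terms separately, and A.2 gives the first.

Constant functions belong to $\mathcal H$ by (1). Let $\theta=\min\{\sigma/\sqrt T,\,B/\|1\|_{\mathcal H}\}$, and compare $f\equiv0$ with $f\equiv\theta$, for which $Z=1$ and $Z=e^{-\lambda\theta}$ respectively.

Wherever the algorithm queries, its observations are i.i.d. $\mathcal N(0,\sigma^2)$ or i.i.d. $\mathcal N(\theta,\sigma^2)$. The Kullback–Leibler divergence is $T\theta^2/(2\sigma^2)\le\frac12$. By Pinsker's inequality, the two laws of $\hat Z$ are within $\frac12$ in total variation.

Set $\epsilon_0=\tanh(\lambda\theta/2)$, so that $e^{-\lambda\theta}(1+\epsilon_0)=1-\epsilon_0$. No output achieves $\epsilon<\epsilon_0$ for both functions, so the two probabilities of achieving it sum to at most $\frac32$. Thus, for one of the functions, with probability at least $\frac14$,

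$$
\epsilon\ge\epsilon_0\gtrsim\min\{\lambda\sigma T^{-1/2},\lambda,1\}.\qquad∎
$$

## B Proofs of Upper Bounds

### B.1 Decay of the Posterior Variance

We use two standard identities:

$$
\sigma_t^2(x)=\|\Sigma_t(\cdot,x)\|_{\mathcal H}^2+\xi|w_t(x)|^2, \tag{3}
$$

$$
\sigma_t^2(x)-\sigma_{t+1}^2(x)=\frac{\Sigma_t(x,x_{t+1})^2}{\xi+\sigma_t^2(x_{t+1})}. \tag{4}
$$

For (3), which is also used by Vakili et al. (2021), expand the right side as $k(x,x)-2w_t^\top\mathbf k_t+w_t^\top(\mathbf K_t+\xi I)w_t=k(x,x)-w_t^\top\mathbf k_t$. Identity (4) is the formula for conditioning a Gaussian on one further observation.

The first lemma is a classical inequality of Gagliardo–Nirenberg type, which we prove for completeness.

**Lemma 1 (Interpolation).** *There is a constant $C\ge1$ such that, for all $g\in\mathcal H$, $x\in D$ and $0<h\le1$,*

$$
|g(x)|\le C\big(h^\nu\|g\|_{\mathcal H}+h^{-d/2}\|g\|_{L^2(D)}\big).
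$$

*Proof.* By reflection, assume that $x\in Q=[0,\frac12]^d$, so that $x+hQ\subset D$. Fix an integer $q>\nu$. By the Riesz representation theorem, there is a polynomial $\phi$ with $\int_Qp\phi=p(0)$ for every polynomial $p$ of degree less than $q$. By Taylor's theorem, $\chi(\omega)=1-\int_Qe^{i\omega\cdot u}\phi(u)du$ satisfies $|\chi(\omega)|\lesssim\min\{1,|\omega|^q\}$.

For any extension $G$ of $g$, Fourier inversion and Cauchy–Schwarz give

$$
\Big|g(x)-\int_Qg(x+hu)\phi(u)du\Big|^2\lesssim\int|\omega|^{2s}|\mathcal FG(\omega)|^2d\omega\int\frac{|\chi(h\omega)|^2}{|\omega|^{2\nu+d}}d\omega .
$$

The last integral converges because $0<\nu<q$, and by scaling it is a constant times $h^{2\nu}$. Take the infimum over $G$ and use (1). Finally, Cauchy–Schwarz gives $|\int_Qg(x+hu)\phi(u)du|\lesssim h^{-d/2}\|g\|_{L^2(D)}$. ∎

**Lemma 2 (Variance Decay).** *Under maximum variance sampling, $v_n:=\max_{x\in D}\sigma_n^2(x)\lesssim n^{-2\beta}$.*

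*Proof.* We have $v_0=1$. The sequence is positive by (3) and strict positive definiteness, and non-increasing by (4).

Let $g=\Sigma_t(\cdot,x_{t+1})$. Then $g(x_{t+1})=v_t$, and $\|g\|_{\mathcal H}\le\sqrt{v_t}$ by (3). Lemma 1 with $h^\nu=\sqrt{v_t}/(2C)$ gives $\|g\|_{L^2(D)}^2\gtrsim v_t^2h^d\asymp v_t^{2+d/(2\nu)}$. Integrating (4), we obtain

$$
\int_D\sigma_t^2-\int_D\sigma_{t+1}^2\gtrsim\frac{v_t^{2+d/(2\nu)}}{\xi+v_t}\gtrsim v_t^{1+\gamma},\qquad\gamma:=\frac1{2\beta}.
$$

The last step holds because the denominator equals $v_t$ when $\xi=0$, and is at most $\xi+1$ otherwise.

Summing over $n\le t<2n$ yields

$$
n\,v_{2n}^{1+\gamma}\lesssim\int_D\sigma_n^2\le v_n .
$$

In terms of $A_n=n^{1/\gamma}v_n$, this says that $A_{2n}^{1+\gamma}\le C_1A_n$ for a constant $C_1\ge1$. Since $A_1\le1$, induction gives $A_n\le C_1^{1/\gamma}$ whenever $n$ is a power of two. Monotonicity of $v_n$ handles the other values of $n$. ∎

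### B.2 Moments of the Relative Error

Let $r=\mu_n-f$. The first-batch points are deterministic, and the reproducing property gives

$$
r(x)=-\langle f,\Sigma_n(\cdot,x)\rangle_{\mathcal H}+w_n(x)^\top[z_i]_{i\le n}.
$$

So $r$ is a Gaussian process. By (3) and Lemma 2, for every $x$,

$$
|\mathbb E\,r(x)|\le b:=B\sqrt{v_n}\lesssim T^{-\beta},\qquad\sqrt{\operatorname{Var}r(x)}\le\tau:=\sigma\sqrt{v_n/\xi}\lesssim\sigma T^{-\beta}, \tag{5}
$$

where we set $\tau=0$ in the noiseless setting.

Let $\pi=e^{-\lambda f}/Z$, which is a non-random density. By the definitions in Algorithm 1,

$$
Y:=\frac{\hat Z_1}{Z}=\int_De^{-\lambda r}\pi,\qquad\frac{\hat Z}{Z}=\frac1n\sum_{t=n+1}^{2n}W_t,\qquad W_t:=\frac{\pi(x_t)}{\rho(x_t)}e^{-\lambda z_t-\lambda^2\sigma^2/2}. \tag{6}
$$

Given the first batch, the $W_t$ are i.i.d. with mean $1$ and second moment $e^{\lambda^2\sigma^2}\int\pi^2/\rho$. Since $\pi/\rho=Ye^{\lambda r}$, symmetrizing in $x$ and $x'$ gives

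$$
\int\frac{\pi^2}{\rho}=\int e^{\lambda r}\pi\int e^{-\lambda r}\pi=\iint\cosh\big(\lambda r(x)-\lambda r(x')\big)\,\pi(x)\pi(x')\,dx\,dx'.
$$

Any Gaussian variable $X$ satisfies $\mathbb E\cosh X=\cosh(\mathbb EX)\,e^{\operatorname{Var}(X)/2}\le e^{\mathbb E[X^2]/2}$. For $X=\lambda r(x)-\lambda r(x')$, (5) gives $\mathbb E[X^2]\le4\lambda^2(b^2+\tau^2)$. Taking the expectation inside the double integral, we conclude that

$$
\mathbb E\Big[\Big(\frac{\hat Z}{Z}-1\Big)^2\Big]\le\frac1n\Big(e^{\lambda^2(\sigma^2+2b^2+2\tau^2)}-1\Big). \tag{7}
$$

### B.3 Two-Batch Estimate (Proof of Theorems 3 and 4(i))

By (5), the exponent in (7) is $O(\lambda^2(T^{-\beta}+\sigma)^2)$, which is $O(1)$ under either hypothesis. Since $e^u-1=O(u)$ for bounded $u\ge0$,

$$
\mathbb E[\epsilon^2]=O\big(\lambda^2(T^{-\beta}+\sigma)^2/T\big).
$$

Markov's inequality gives both claims. ∎

### B.4 Intermediate Estimate (Proof of Theorem 4(ii))

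For $p\ge1$, both $y^p$ and $y^{-p}$ are convex on $(0,\infty)$. Jensen's inequality, (5) and (6) therefore give

$$
\mathbb E[Y^{\pm p}]\le\int_D\mathbb E\big[e^{\mp p\lambda r(x)}\big]\pi(x)dx\le e^{p\lambda b+p^2\lambda^2\tau^2/2}.
$$

Let $u=\sqrt{2\log(2T^\alpha)}$. By hypothesis,

$$
L:=\lambda(b+\tau u)=O\big(\lambda T^{-\beta}(1+\sigma\sqrt{\log T})\big)=O(1).
$$

If $\tau=0$, then $|\log Y|\le L$ directly from (5) and (6). Otherwise take $p=u/(\lambda\tau)\ge u^2/L$, which exceeds $1$ for large $T$. Markov's inequality gives

$$
\mathbb P(|\log Y|>L)\le2e^{-pL+p\lambda b+p^2\lambda^2\tau^2/2}=2e^{-u^2/2}=T^{-\alpha}.
$$

Outside this event, $|Y-1|\le e^L-1=O(L)$. ∎

### B.5 Boundary Case (Proof of Proposition 5)

(i) By (6), subadditivity of the square root, and $\int\sqrt{\pi\rho}\le1$,

$$
\mathbb E\sqrt{\hat Z/Z}\le\sqrt n\;\mathbb E\sqrt{W_{n+1}}\le\sqrt n\,e^{-\lambda^2\sigma^2/8}.
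$$

This tends to zero because $\lambda^2\sigma^2=\Theta(\log^2T)$. Hence $\hat Z/Z\to0$ in probability.

(ii) The first batch is unchanged, so (7) holds with the same $b$ and $\tau$, with $\lfloor n/J\rfloor$ in place of $n$, and with $\sigma^2/J$ in place of $\sigma^2$. Its exponent is now at most $1+o(1)$. Thus $\mathbb E[\epsilon^2]=O(J/T)=O(\lambda^2\sigma^2/T)$, and Markov's inequality completes the proof. ∎
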